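\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{question}[lem]{Question}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eqd{\stackrel{(d)}{=}}

\title{Locating a zero-energy Anderson transition with directed polymers and Gumbel last passage percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nearest-neighbor random hopping, at zero energy and without on-site potential, on the honeycomb, diamond and hypercubic lattices in dimension $d\geq2$. The amplitudes are independent, their laws depend only on the type of bond, and they have a positive and a negative moment. They either have H\"older continuous laws or, on the first two lattices, are positive. We prove that the boundary of the localized phase is given exactly by directed polymer free energies, one for each type of bond. If one of these is negative, the Green's function decays exponentially. If all are positive, then at every large scale, with probability bounded below, its largest distant entry obeys a power-law lower bound for all boundary conditions. The random flux model is of the second kind. For complex Gaussian amplitudes the polymers are equal in law to Gumbel last passage models. For the honeycomb lattice with one gamma distributed and two constant bond types, the phase diagram is found in closed form.
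\end{abstract}

\section{Main result}

Let $g_1,g_2$ be standard complex Gaussians and $E,E_1,E_2$ rate one exponentials, all independent. If $\psi_1,\psi_2\in\C$ and $z_i=|\psi_i|^2$, then
\begin{equation}\label{eq:two}
|g_1\psi_1+g_2\psi_2|^2\eqd (z_1+z_2)E,\qquad \max(z_1/E_1,z_2/E_2)\eqd (z_1+z_2)/E.
\end{equation}
Comets used the second identity to match Gumbel last passage percolation with the log-gamma polymer, as recorded by Corwin \cite{Cor}. The first identity lets us match quantum amplitudes as well, provided that the particle only moves forward. Discarding backward steps is usually an approximation, made deep in the localized phase. We will show that on several standard lattices it is exact up to the Anderson transition, and that it locates the transition. In particular, the time constant of Comets' model gives the critical point of a two-dimensional disordered quantum system.

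We begin with the {\it random hopping model}. Let $d\geq2$ and let $R\subset\Z^d$ be a finite set of at least three points such that
\begin{equation}\label{eq:empty}
\text{every point of $\Z^d$ in the convex hull of $R$ is a vertex of that hull.}
\end{equation}
Let $(t_{v,r})_{v\in\Z^d,r\in R}$ be independent complex random variables whose laws depend only on the {\it bond type} $r$. Set $X(v,v-r)=t_{v,r}$, with all other entries zero, and
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$
Thus $H$ describes hopping on a bipartite graph whose two sublattices are the rows and the columns of $X$. Finding its Green's function at energy zero amounts to inverting $X$. We write $X_L$ for the same model on the torus $(\Z/L\Z)^d$.

The choice $R=\{0,e_1,\ldots,e_d\}$ gives the honeycomb lattice for $d=2$ and the diamond lattice for $d=3$. The hypercubic lattice is also included. Take its even sites as rows, label an odd site $w$ by the even site $w-e_1$, and identify the even sublattice with $\Z^d$ by choosing a basis. Then $R$ consists of the points $e_1\pm e_i$, and \eqref{eq:empty} holds because their center $e_1$ is odd.

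Throughout we assume that $\EE|t_{v,r}|^{\delta}+\EE|t_{v,r}|^{-\delta}<\infty$ for some $\delta\in(0,1]$, and that one of the following holds.
\begin{itemize}
\item[(H)] $\PP(|t_{v,r}-z|\leq a)\leq Ca^\delta$ for all $r\in R$, $z\in\C$ and $a>0$.
\item[(P)] $R=\{0,e_1,\ldots,e_d\}$ and all $t_{v,r}$ are positive. Constants are allowed.
\end{itemize}
Write $|\cdot|$ for the sup norm or the corresponding distance on a torus, $B_n(x)$ for the box of radius $n$ about $x$, $B_n=B_n(0)$, and $\rho=\max_{r\in R}|r|$. A {\it local inverse} on a box $B$ is a matrix $K$ indexed by $B\times B$ with $(KX)(x,y)=\mathbf 1_{x=y}$ whenever $x\in B$ and $B_\rho(y)\subset B$. The Green's function of any larger system, with any boundary condition, restricts to a local inverse.

Next we define a {\it directed polymer} for each $r\in R$. An $r$-path takes steps $s-r$ with $s\in R\setminus\{r\}$, and such a step has amplitude $-t_{v,s}/t_{v,r}$ when it arrives at $v$. Since $r$ is a vertex, we may fix $\xi_r\in\Z^d$ with $\xi_r\cdot(s-r)\geq1$ for all $s\neq r$. Every step then raises the {\it level} $\xi_r\cdot v$. Let $Z_r(y,x)$ be the sum over all $r$-paths from $y$ to $x$ of the product of the amplitudes, with $Z_r(y,y)=1$, and put $Z_r(x)=Z_r(0,x)$. Call $x$ {\it reachable} if some $r$-path joins $0$ to $x$. The free energy in the best direction is
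$$\Lambda_r=\limsup_{|x|\to\infty,\ x\text{ reachable}}\frac{\EE\log|Z_r(x)|}{|x|}.$$

\begin{theorem}\label{thm:1}
Assume \eqref{eq:empty}, the moment condition, and either {\rm(H)} or {\rm(P)}.

{\rm(a)} Suppose that $\Lambda_r<0$ for some $r$. There are $c,C>0$ such that for all $L>2\rho$ and all $x,y$ in the torus,
$$\PP\Big(X_L\text{ is invertible and }|X_L^{-1}(x,y)|\leq e^{-c|x-y|}\Big)\geq1-Ce^{-c|x-y|^{1/5}}.$$
As $L\to\infty$, the finite-dimensional distributions of $X_L^{-1}$ converge to those of the inverse of $X$ given by
\begin{equation}\label{eq:K}
K(x-r,y)=Z_r(y,x)/t_{y,r}.
\end{equation}
Almost surely, $\limsup_{|x|\to\infty}|x|^{-1}\log|K(x,0)|=\Lambda_r$.

{\rm(b)} Suppose that $\Lambda_r>0$ for every $r$. Let $\tau_n>0$ satisfy $n^d\,\PP(\max_r|t_{0,r}|>\tau_n)\to0$. There is $c>0$, depending only on $R$ and $d$, such that for all large $n$, with probability at least $c$, every local inverse $K$ on $B_{20n}$ satisfies
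\begin{equation}\label{eq:lower}
\max_{|x-y|\geq n}|K(x,y)|\geq\frac{c}{\tau_n\,n^{d-1}}.
\end{equation}
\end{theorem}

We call these two conclusions {\it localized} and {\it delocalized}. One can always take $\tau_n$ to be a power of $n$, and a constant if the amplitudes are bounded. For $d=2$ the exponent in \eqref{eq:lower} cannot be improved in general, since the honeycomb Green's function with all $t_{v,r}=1$ decays like $1/|x|$.

Part (b) also excludes the fractional moment bound $\sup_{\eta>0}\EE|(H-i\eta)^{-1}(x,y)|^{p}\leq Ce^{-c|x-y|}$ of \cite{AM}. By Fatou's lemma, that bound would give, with probability tending to one, a subsequential limit on $B_{20n}$ as $\eta\downarrow0$ with exponentially small distant entries. An off-diagonal block of this limit is a local inverse.

The proof uses three lemmas. Put $D=2\rho\max_r\|\xi_r\|_1$ and $A=100D$. An $r$-path from $0$ that ends on the level of $x$ has at most $\xi_r\cdot x$ steps, so it stays in $B_{D|x|}$. The first lemma shows that cancellations do not spoil the usual polymer estimates.

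\begin{lem}\label{lem:poly}
Fix $r$ and let $f(x)=\EE\log|Z_r(x)|$ for reachable $x$. Then $f$ is finite, and there is $C_0$ with $f(x+y)\geq f(x)+f(y)-C_0$. One can take $C_0=0$ under {\rm(P)}, or if the laws of the amplitudes are rotation invariant. For each $a>0$ and all large reachable $x$,
\begin{equation}\label{eq:conc}
\PP\big(\big|\log|Z_r(x)|-f(x)\big|\geq a|x|\big)\leq e^{-|x|^{1/5}}.
\end{equation}
\end{lem}
\begin{proof}
We drop the subscript on $Z$ and $\xi$. Under (P), all paths with given endpoints have the same number of steps, so their amplitudes have the same sign. Under (H), $\sup_z\EE|t_{v,s}-z|^{-\delta/2}<\infty$. Now $Z(x)$ is affine in $t_{x,s}$ with coefficient $-Z(x-s+r)/t_{x,r}$. In either case, induction on the level shows that $\log|Z(x)|$ is integrable.

Let $x\neq0$. The paths from $0$ to $x+y$ that visit $x$ contain the factor $1/t_{x,r}$ once, and the others do not involve $t_{x,r}$. Hence
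$$Z(x+y)=Z(0,x)\,Z(x,x+y)\,(1+b\,t_{x,r}),$$
where $b$ is independent of $t=t_{x,r}$. Under (P) we have $b\geq0$, and for a rotation invariant law $\EE\log|1+bt|\geq0$ by Jensen's formula. Under (H), note that $|1+bt|\leq a\leq1/2$ implies $|t+1/b|\leq2a|t|$. Splitting according to whether $|t|\leq a^{-1/2}$, we see that this has probability at most $Ca^{\delta/2}$, uniformly in $b$. So $\EE\log|1+bt|\geq-C_0$.

For \eqref{eq:conc}, reveal the rows of $X$ level by level. This writes $\log|Z(x)|-f(x)$ as a sum of martingale differences $\Delta_k$, $1\leq k\leq\xi\cdot x$. Fix $k$. Each path from $0$ to $x$ has exactly one step from a level below $k$ to a level at least $k$. Index these crossing steps by their arrival point and type $(v,s)$. There are at most $C|x|^d$ of them, and
$$Z(x)=\sum_{(v,s)}W_{v,s}\frac{t_{v,s}}{t_{v,r}},\qquad W_{v,s}=-Z(0,v-s+r)\,Z(v,x).$$
The $W_{v,s}$ involve neither the rows on level $k$ nor any of the crossing variables $t_{v,s}$. Let $(v_*,s_*)$ maximize $|W_{v,s}|$, and set $Y=\log|Z(x)|-\log|W_{v_*,s_*}|$. The subtracted term does not depend on level $k$, so $\Delta_k$ is also the $k$th martingale difference of $Y$.

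Clearly $e^Y\leq\sum|t_{v,s}/t_{v,r}|$. Also $e^{-Y}=|t_{v_*,r}|/|t_{v_*,s_*}-z|$, where $z$ does not involve $t_{v_*,s_*}$, and $z\leq0$ under (P). Integrating first over $t_{v_*,s_*}$ gives $\EE e^{\delta|Y|/2}\leq C|x|^d$. Therefore $\|\Delta_k\|_p\leq C(p+\log|x|)$ for $p\geq2$, and Burkholder's inequality yields
$$\big\|\log|Z(x)|-f(x)\big\|_p\leq Cp\,(p+\log|x|)\,|x|^{1/2}.$$
Markov's inequality with $p=|x|^{1/5}$ proves \eqref{eq:conc}.
\end{proof}

Now fix $n\geq10\rho$ and $\tau,\varepsilon>0$. Call a box {\it good} if $|t_{v,r}|\leq\tau$ for all $v$ in it and all $r$, and it has a local inverse with $|K(x,y)|\leq\varepsilon$ whenever $|x-y|\geq n$. We call such a $K$ a {\it witness}. Goodness depends only on the rows in the box, and it passes to smaller boxes. Choose $C_1\geq1$, depending only on $R$ and $d$, so that at most $C_1n^{d-1}$ bonds join a box of radius at most $6n$ to its complement. Set
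$$\kappa=C_1n^{d-1}\tau\varepsilon.$$
The next lemma is deterministic. It requires no bound on the entries of a witness near the diagonal, which is why we will not need a Wegner estimate.

\begin{lem}\label{lem:glue}
Consider $X$ on a rectangular torus with all sides at least $An$. Suppose that $\kappa\leq1/2$ and that every box $B_{10n}(x)$ is good, with witness $K_x$. Then $X$ is invertible, and $G=X^{-1}$ satisfies $|G(x,y)|\leq2\varepsilon$ for $|x-y|\geq n$. Moreover, for all $x,y$,
\begin{equation}\label{eq:glue}
\big|G(x,y)-K_x(x,y)\mathbf 1_{|x-y|<4n}\big|\leq2\kappa\varepsilon.
\end{equation}
\end{lem}
\begin{proof}
Let $\chi$ be multiplication by the indicator of $B_h(x)$, where $h\in\{2n,6n\}$. For any vector $\psi$,
$$\psi(x)=(K_xX\chi\psi)(x)=(K_x\chi X\psi)(x)+\big(K_x(X\chi-\chi X)\psi\big)(x).$$
The commutator is supported on the bonds leaving $B_h(x)$, which are at distance at least $n$ from $x$. Thus
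\begin{equation}\label{eq:max}
|\psi(x)-(K_x\chi X\psi)(x)|\leq\kappa\max\big\{|\psi(u)|:\ h-\rho\leq|u-x|\leq h+\rho\big\}.
\end{equation}
If $X\psi=0$, this gives $\|\psi\|_\infty\leq\kappa\|\psi\|_\infty$, so $X$ is invertible.

Take $\psi=G(\cdot,y)$ and let $\mu=\max_{|u-y|\geq n}|G(u,y)|$. Use $h=2n$ if $|x-y|\geq4n$, and $h=6n$ otherwise. Every $u$ on the right of \eqref{eq:max} then has $|u-y|\geq n$, so the left side of \eqref{eq:glue} is at most $\kappa\mu$. Maximizing over $|x-y|\geq n$ gives $\mu\leq\varepsilon+\kappa\mu$, and hence $\mu\leq2\varepsilon$.
\end{proof}

For $\theta\in\R^d$ define the twisted matrix $X_\theta(v,v-r)=e^{i\theta\cdot r}t_{v,r}$. If $K$ is a witness for $X$, then $e^{i\theta\cdot(x-y)}K(x,y)$ is one for $X_\theta$. Lemma \ref{lem:glue} therefore applies to all twists at once. The heart of the argument is that decay at a single scale forces the winding of $\det X_\theta$ {\it per site} to be an integer.

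\begin{lem}\label{lem:int}
There are $\kappa_0\in(0,1/2]$ and $q_0>0$, depending only on $R$ and $d$, with the following property. Suppose that $\kappa\leq\kappa_0$ and $\PP(B_{20n}\text{ is not good})\leq q_0$, and put $\ell=An$. Then there is a deterministic $m\in\Z^d$ such that, with probability at least $1/2$, all boxes $B_{10n}(x)$ in $(\Z/\ell\Z)^d$ are good and, for each $j$, $\det X_\theta$ winds $\ell^dm_j$ times about zero as $\theta_j$ runs from $0$ to $2\pi$.
\end{lem}
\begin{proof}
Put $q=1/(8d)$ and $q_0=q/A^d$. We treat $j=1$, and work on tori with first side $\ell$ and other sides $\ell_2,\ldots,\ell_d\in[\ell,4\ell]$. Call such a torus good if all its boxes of radius $10n$ are good. It is covered by at most $A^d$ boxes $B_{10n}(z)$, and it is good if the corresponding boxes $B_{20n}(z)$ are. So it is good with probability at least $1-q$. This bound only needs the rows to be i.i.d.\ within each box of radius $20n$.

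{\it A local formula for the winding.} On a good torus, give the bond from column $u$ to row $v$ the current $X_\theta(v,u)X_\theta^{-1}(u,v)$. Let $F_h(\theta)$ be the net current across the cut between the layers with first coordinate $h$ and $h+1$, counted positively in the direction $e_1$. The currents add up to one at each row and at each column, and each layer has as many rows as columns. Hence $F_h(\theta)$ does not depend on $h$. A bond of type $r$ crosses $r_1$ cuts, counted with sign, so
$$\partial_{\theta_1}\log\det X_\theta=i\sum_hF_h(\theta)=i\ell F_0(\theta).$$
Increasing $\theta_1$ by $2\pi/\ell$ conjugates $X_\theta$ by a diagonal matrix and preserves the determinant. The average of $F_0(\theta)$ over $\theta_1$ is therefore an integer $N$, and the winding over $[0,2\pi]$ is $\ell N$.

Let $K_u$ be the witness for $B_{10n}(u)$ of least Euclidean norm, and zero if that box is not good. The witnesses form a closed convex set, and this choice is semialgebraic, hence measurable. Define $\widehat F_h$ like $F_h$, but with the currents $X(v,u)K_u(u,v)$. These are unchanged by twisting. At most $Cn^{d-1}$ bonds cross a cut, so \eqref{eq:glue} gives
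$$|\widehat F_h-F_h(\theta)|\leq Cn^{d-1}\tau\cdot2\kappa\varepsilon\leq2C\kappa^2.$$
We choose $\kappa_0$ to make this at most $1/10$. Then, on a good torus,
\begin{equation}\label{eq:near}
|\widehat F_h-N|\leq1/10\qquad\text{for every }h.
\end{equation}

{\it The winding is almost deterministic.} The variable $\widehat F_h$ depends only on rows with $|v_1-h|\leq11n$. For i.i.d.\ rows, $\widehat F_0$ and $\widehat F_{\ell/2}$ are thus independent and identically distributed. By \eqref{eq:near}, their nearest integers agree with probability at least $1-q$, so the common law of these integers has an atom of mass at least $1-q$. Call its location $k(\ell_2,\ldots,\ell_d)$. We obtain
\begin{equation}\label{eq:atom}
\PP\big(|\widehat F_h-k(\ell_2,\ldots,\ell_d)|\leq1/10\big)\geq1-2q.
\end{equation}

{\it The winding is additive.} Fix $\ell_3,\ldots,\ell_d$ and suppress them from the notation. We claim that
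\begin{equation}\label{eq:add}
k(\ell'+\ell'')=k(\ell')+k(\ell'')\qquad\text{for }\ell',\ell''\in[\ell,2\ell].
\end{equation}
Start with i.i.d.\ rows on the torus with $\ell_2=\ell'+\ell''$. For each $v$ with $|v_1|\leq11n$ and $|v_2|\leq10n$, overwrite the amplitudes at $v+\ell'e_2$ by those at $v$. No box of radius $20n$ contains both a row and its copy, so the modified torus is still good with probability at least $1-q$. The modification does not affect $\widehat F_{\ell/2}$.

Cut this torus into the parts $0\leq v_2<\ell'$ and $\ell'\leq v_2<\ell'+\ell''$, and close each part into a torus. A row and its copy lie in different parts, so each small torus has i.i.d.\ rows. The two seams look alike, so for $|u_1|\leq n$ the box $B_{10n}(u)$ carries the same amplitudes before and after cutting. Consequently $\widehat F_0=\widehat F_0'+\widehat F_0''$, where the primes refer to the small tori.

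Apply \eqref{eq:atom} to $\widehat F_0'$, $\widehat F_0''$ and $\widehat F_{\ell/2}$, and \eqref{eq:near} to the modified torus. With probability at least $1-7q>0$ all these bounds hold, and then the two sides of \eqref{eq:add} differ by at most $1/2$. They are deterministic integers, so they are equal.

{\it Divisibility.} By \eqref{eq:add}, $k(a+1)-k(a)=k(\ell+1)-k(\ell)$ for $\ell\leq a<2\ell$. Summing over $a$ and using $k(2\ell)=2k(\ell)$ gives
$$k(\ell)=\ell\,\big(k(\ell+1)-k(\ell)\big).$$
This holds in each of the $d-1$ variables, whatever the values of the others. Applying it to one variable after another shows that $k(\ell,\ldots,\ell)=\ell^{d-1}m_1$ for an integer $m_1$. On the cubic torus, \eqref{eq:near} and the event in \eqref{eq:atom} force $N=\ell^{d-1}m_1$. Doing the same in all $d$ directions proves the lemma, since $(2d+1)q\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
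(a) Split $X=X_r+X'$, where $X_r$ contains the bonds of type $r$. Each entry of $\sum_{k\geq0}(-X_r^{-1}X')^kX_r^{-1}$ on $\Z^d$ is a finite sum over $r$-paths. This series is a two-sided inverse of $X$, and it equals the matrix $K$ in \eqref{eq:K}. The almost sure decay rate follows from \eqref{eq:conc} and the Borel--Cantelli lemma. Since $\Lambda_r<0$, \eqref{eq:conc} and the negative moment of $t_{y,r}$ also give $c_1>0$ with
\begin{equation}\label{eq:Kdecay}
\PP\big(|K(x,y)|>e^{-c_1|x-y|}\big)\leq Ce^{-c_1|x-y|^{1/5}}.
\end{equation}

For a large torus take $n=\lfloor L/A\rfloor$, $\tau=e^{\sqrt n}$ and $\varepsilon=e^{-c_1n}$, so that $\kappa\leq1/2$. Extend the amplitudes periodically and define $K$ by \eqref{eq:K}. For $|x-y|\leq20n$, the entry $K(x,y)$ uses only rows in $B_{21Dn}(y)$. These are distinct on the torus, so \eqref{eq:Kdecay} still applies. By a union bound, with probability at least $1-Ce^{-cL^{1/5}}$ every box of radius $10n$ is good with witness $K$. Lemma \ref{lem:glue} then shows that $X_L$ is invertible and that
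$$\big|X_L^{-1}(x,y)-K(x,y)\mathbf 1_{|x-y|<4n}\big|\leq e^{-c_1n}.$$
This proves the convergence. Together with \eqref{eq:Kdecay} and $|x-y|\leq L$, it also proves the decay estimate, after adjusting $c$ and $C$.

(b) Take $\tau=\tau_n$ and $\varepsilon=\kappa_0/(C_1\tau_nn^{d-1})$. The amplitudes in $B_{20n}$ are bounded by $\tau$ with probability tending to one. It therefore suffices to prove that $\PP(B_{20n}\text{ is not good})>q_0$ for all large $n$. Suppose that this fails for some large $n$, and work on the event given by Lemma \ref{lem:int}.

For $\xi\in\Z^d$ let $X[w]$ be the matrix on the torus with entries $w^{\xi\cdot s}t_{v,s}$. Since $\det X_\theta$ never vanishes, $\det X[w]$ winds $\ell^d\,\xi\cdot m$ times as $w$ goes around the unit circle. It is a Laurent polynomial whose exponents are at least $\ell^d\min_{s\in R}\xi\cdot s$. The argument principle gives $\xi\cdot m\geq\min_s\xi\cdot s$ for every $\xi$, so $m$ lies in the convex hull of $R$. By \eqref{eq:empty}, $m=r$ for some $r\in R$.

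Now take $\xi=\xi_r$ and $P(w)=w^{-\xi\cdot r}X[w]$. This is a matrix polynomial with $P(0)=X_r$, and its determinant has winding number zero. Hence $P(w)^{-1}$ is holomorphic on the closed unit disc. Let $x$ be reachable with $2n\leq|x|\leq3n$. Expanding about $w=0$, the coefficient of $w^{\xi\cdot x}$ in $P(w)^{-1}(x-r,0)$ is $Z_r(x)/t_{0,r}$, because paths to the level of $x$ stay in $B_{3Dn}$ and do not feel the periodicity. On the unit circle this entry is at most $2\varepsilon$ in modulus, by Lemma \ref{lem:glue}. Cauchy's estimate gives $|Z_r(x)|\leq2\varepsilon\tau\leq1$. We have shown that
\begin{equation}\label{eq:contra}
\PP(|Z_r(x)|\leq1)\geq1/2\qquad\text{for all reachable $x$ with }2n\leq|x|\leq3n.
\end{equation}

On the other hand, $\Lambda_r>0$ provides a reachable $x_r\neq0$ with $f(x_r)\geq C_0+1$. By Lemma \ref{lem:poly}, $f(kx_r)\geq k$ and $\PP(|Z_r(kx_r)|\leq1)\to0$ as $k\to\infty$. There are finitely many $r$, and for large $n$ some multiple of $x_r$ has norm in $[2n,3n]$. This contradicts \eqref{eq:contra}.
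\end{proof}

The theorem leaves only a critical surface undecided. Indeed, $\Lambda_r$ is finite, by Lemma \ref{lem:poly} and the bound $\EE|Z_r(x)|^\delta\leq C^{|x|}$. Multiplying each $t_{v,s}$ by $\lambda^{-\xi_r\cdot(s-r)}$ multiplies $Z_r(x)$ by $\lambda^{-\xi_r\cdot x}$, and $\xi_r\cdot x$ is comparable to $|x|$ for reachable $x$. So $\Lambda_r$ is a decreasing bi-Lipschitz function of $\log\lambda$. It vanishes at exactly one value $\lambda_c$, and the localization length $1/|\Lambda_r|$ is of order $(\lambda-\lambda_c)^{-1}$ as $\lambda\downarrow\lambda_c$.

We now identify the free energies in several cases. For Gaussian amplitudes, \eqref{eq:two} removes the interference altogether, and the transition is located by a zero temperature model.

\begin{cor}
Let $t_{v,s}$ be centered, rotation invariant complex Gaussians with variances $a_s>0$. Let $U_{v,s}$ be i.i.d.\ with the Gumbel law $\PP(U\leq u)=e^{-e^{-u}}$. Define last passage times by $T_r(0)=0$, by $T_r=-\infty$ at unreachable points, and otherwise by
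$$T_r(x)=\max_{s\neq r}\big(T_r(x-s+r)+U_{x,s}+\log a_s\big)-U_{x,r}-\log a_r.$$
Then $(2\log|Z_r(x)|)_x\eqd(T_r(x))_x$. The model is localized if $\limsup_{|x|\to\infty}\EE T_r(x)/|x|$ is negative for some $r$, and delocalized if it is positive for every $r$.
\end{cor}
\begin{proof}
We argue by induction on the level, as in \cite{Cor}. Given the lower levels, the values on a level are independent in both models. By \eqref{eq:two}, the conditional law of $|Z_r(x)|^2$ is that of
$$\frac{E_1}{a_rE_2}\sum_{s\neq r}a_s|Z_r(x-s+r)|^2.$$
Since $e^{-U}$ is a rate one exponential, \eqref{eq:two} gives the same rule for $e^{T_r(x)}$. Now apply Theorem \ref{thm:1}.
\end{proof}

\begin{cor}\label{cor:flux}
If all amplitudes have the same rotation invariant law, with a finite positive and a finite negative moment, then the model is delocalized. In particular this holds, with $\tau_n=1$, for the random flux model (independent uniform phases of modulus one) on the hypercubic lattice in every dimension $d\geq2$.
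\end{cor}
\begin{proof}
Rotation invariance and the negative moment imply (H). Fix $r$ and two of its steps $a,b$, which are linearly independent by \eqref{eq:empty}. The orders $aab$, $aba$ and $baa$ give three paths to $x=2a+b$. Their amplitudes $W_1,W_2,W_3$ satisfy $\EE\log|W_i|=0$. Each path has a step of its own, so the three phases are independent and uniform given the moduli.

As $Z_r(x)$ is affine in each $t_{v,s}$ with $s\neq r$, Jensen's formula shows that setting such a variable to zero cannot increase $\EE\log|Z_r(x)|$. Hence
$$f(x)\geq\EE\log|W_1+W_2+W_3|=\EE\max\big(\log|W_1|,\log|W_2+W_3|\big).$$
The two arguments of the maximum have nonnegative means and are not almost surely equal, so $f(x)>0$. Lemma \ref{lem:poly} with $C_0=0$ gives $\Lambda_r>0$.
\end{proof}

Without disorder, the honeycomb model has a gap at zero exactly when one of its three amplitudes exceeds the sum of the other two. With gamma distributed bonds this triangle rule survives, after a change of variables by the digamma function $\Psi=\Gamma'/\Gamma$.

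\begin{cor}\label{cor:gamma}
Let $R=\{0,e_1,e_2\}$ and $\alpha,\beta,\gamma>0$. Let $t_{v,0}$ have the gamma law with shape $\gamma$ and scale one, and let $t_{v,e_1}=e^{\Psi(\alpha)}$ and $t_{v,e_2}=e^{\Psi(\beta)}$. The model is localized if one of $\alpha,\beta,\gamma$ is larger than the sum of the other two. It is delocalized, with $\tau_n=3\log n$, if each is smaller than the sum of the other two.
\end{cor}

Here zero always belongs to the spectrum of $H$, because there are arbitrarily large regions in which $t_{v,0}$ is close to $e^{\Psi(\alpha)}+e^{\Psi(\beta)}$. The transition is thus not the closing of a spectral gap.

\begin{proof}
Condition (P) holds, so $f$ is superadditive and $\Lambda_r=\sup_{x\neq0}\phi_r(x)/|x|$, where $\phi_r(x)=\lim_kf(kx)/k$. We describe $x$ by the numbers $i,j$ of steps of the two kinds.

For $r=0$, apart from deterministic factors, $|Z_0|$ is the partition function of the log-gamma polymer, which has inverse gamma vertex weights. For $r=e_1$ it is that of the strict-weak polymer, in which the $i$ steps of the first kind carry gamma weights and the other steps have weight one. The laws of large numbers for these polymers, proved in \cite{Sep} and \cite{CSS} respectively, together with \eqref{eq:conc}, give
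\begin{align*}
\phi_0(i,j)&=\inf_{0<u<\gamma}\Big\{i\big(\Psi(\alpha)-\Psi(u)\big)+j\big(\Psi(\beta)-\Psi(\gamma-u)\big)\Big\},\\
\phi_{e_1}(i,j)&=\inf_{u>0}\Big\{(i+j)\big(\Psi(\gamma+u)-\Psi(\alpha)\big)+j\big(\Psi(\beta)-\Psi(u)\big)\Big\}.
\end{align*}
When $ij=0$ there is a single path and the formulas are immediate. Both right sides are concave, hence continuous, in real $i,j>0$.

Choose $u_*$ with $\Psi(\alpha)-\Psi(u_*)=\Psi(\beta)-\Psi(\gamma-u_*)$, and call this value $b$. As $\Psi$ is increasing, $b$ has the sign of $\alpha+\beta-\gamma$. We have $\phi_0(i,j)\leq(i+j)b$. By convexity in $u$, equality holds when $i\Psi'(u_*)=j\Psi'(\gamma-u_*)$. Thus $\Lambda_0$ has the sign of $\alpha+\beta-\gamma$.

Taking $u=\beta$ gives $\phi_{e_1}(i,j)\leq(i+j)(\Psi(\gamma+\beta)-\Psi(\alpha))$. The ratio $\Psi'(\gamma+u)/\Psi'(u)\in(0,1)$ increases in $u$, because $\Psi'$ is log-convex. So equality holds when $j/(i+j)=\Psi'(\gamma+\beta)/\Psi'(\beta)$, and $\Lambda_{e_1}$ has the sign of $\beta+\gamma-\alpha$. The case $r=e_2$ is symmetric.
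\end{proof}

The case $\gamma=1$ is governed by Comets' model itself.

\begin{cor}\label{cor:TW}
On the honeycomb lattice let $t_{v,e_1}=t_{v,e_2}=1$, and let $t_{v,0}$ be exponential with mean $\lambda$. The model is localized for $\lambda>\lambda_c$ and delocalized for $0<\lambda<\lambda_c$, where
$$\lambda_c=e^{-\Psi(1/2)}=7.124\ldots.$$
Let $G_n$ be the $((n,n),(1,1))$ entry of the inverse of the restriction of $X$ to $\{1,\ldots,n\}^2$, and put $\sigma=(-\Psi''(1/2))^{1/3}$. If $\lambda=\lambda_c\exp(\sigma un^{-2/3}/2)$ with $u\in\R$ fixed, then
$$\lim_{n\to\infty}\PP(|G_n|\leq1)=F_{\mathrm{GUE}}(u),$$
where $F_{\mathrm{GUE}}$ is the GUE Tracy--Widom distribution function.
\end{cor}
\begin{proof}
Dividing $X$ by $\lambda$ puts us in Corollary \ref{cor:gamma} with $\gamma=1$ and $\Psi(\alpha)=\Psi(\beta)=-\log\lambda$. The threshold is $\alpha=1/2$.

The restricted matrix is triangular, and $\lambda^{2n-1}|G_n|$ is the log-gamma partition function with $\gamma=1$. By Theorem 1 of \cite{Cor}, $\log|G_n|\eqd T_{n,n}-(2n-1)\log\lambda$, where $T_{n,n}$ is the Gumbel last passage time. Corollary 1.1 of \cite{Cor}, which rests on \cite{BCD}, says that the law of $(T_{n,n}+2\Psi(1/2)n)/(\sigma n^{1/3})$ converges to $F_{\mathrm{GUE}}$. The claim follows.
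\end{proof}

\section{Discussion}

Gade and Wegner \cite{GW} predicted that two-dimensional bipartite hopping models can avoid localization at zero energy. Corollary \ref{cor:flux} proves a form of this. Motrunich, Damle and Huse \cite{MDH} studied localization caused by strengthening a family of bonds, and related the problem to random dimers. The transition has also been studied by field theory and simulation \cite{KOPM,KGM,ZXZS}. Keeping only directed paths goes back to Nguyen, Spivak and Shklovskii \cite{NSS}, and Tracy--Widom statistics were observed numerically in the strongly localized regime in \cite{SOP}.

On the rigorous side, the periodic counterpart of Theorem \ref{thm:1} is the description of dimer phases by amoebas \cite{KOS}. Disordered chiral chains are understood through Lyapunov exponents \cite{GS}. Two recent preprints \cite{OAI} treat the Anderson model with a random potential, obtaining pure point spectrum for $d=2$ and absolutely continuous spectrum at weak disorder for $d\geq3$. Those results concern the phases and not the boundary between them. Mobility edges have been located on tree-like graphs; see \cite{LL} and its references. We know of no earlier proof of a closed-form critical point, not fixed by a symmetry, for an Anderson transition on a lattice of dimension at least two.

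Several ideas in the proof are borrowed. The martingale in Lemma \ref{lem:poly} follows the treatment of positive polymers in \cite{CSY}. Inequality \eqref{eq:max} is the geometric resolvent inequality of multiscale analysis \cite{FS}. A topological index was used to exclude localization in \cite{GKS}, and the winding numbers used here are the weak chiral invariants, studied with disorder in \cite{CH}. The passage from winding numbers to the convex hull of $R$ is the order map of \cite{FPT}. What makes these ideas yield an exact threshold is Lemma \ref{lem:int}, which obtains integrality from one scale with a fixed probability of failure, combined with \eqref{eq:empty}.

There are real limits to what has been shown. We treat only energy zero, and Theorem \ref{thm:1} is silent when $\min_r\Lambda_r=0$. Delocalization here means \eqref{eq:lower}. We do not prove positive conductivity or slow decay in every direction, so the direction-dependent phases proposed in \cite{ZXZS} are not excluded. If the hull of $R$ contains other lattice points, Lemma \ref{lem:int} remains valid, but those points may label localized phases that no directed model describes.

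\begin{question}
In the delocalized phase of Corollary \ref{cor:gamma}, is the typical decay of the Green's function subexponential in every direction? Can the conductivity be computed from non-intersecting log-gamma polymer paths?
\end{question}

\begin{thebibliography}{99}\small
\bibitem{AM} M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157 (1993).
\bibitem{BCD} G. Barraquand, I. Corwin and E. Dimitrov. Fluctuations of the log-gamma polymer free energy with general parameters and slopes. \emph{Probab. Theory Related Fields} 181 (2021).
\bibitem{CH} J. Claes and T. L. Hughes. Disorder driven phase transitions in weak AIII topological insulators. \emph{Phys. Rev. B} 101 (2020).
\bibitem{CSY} F. Comets, T. Shiga and N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli} 9 (2003).
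\bibitem{Cor} I. Corwin. Francis Comets' Gumbel last passage percolation. arXiv:2306.17060.
\bibitem{CSS} I. Corwin, T. Sepp\"al\"ainen and H. Shen. The strict-weak lattice polymer. \emph{J. Stat. Phys.} 160 (2015).
\bibitem{FPT} M. Forsberg, M. Passare and A. Tsikh. Laurent determinants and arrangements of hyperplane amoebas. \emph{Adv. Math.} 151 (2000).
\bibitem{FS} J. Fr\"ohlich and T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Comm. Math. Phys.} 88 (1983).
\bibitem{GW} R. Gade and F. Wegner. The $n=0$ replica limit of U$(n)$ and U$(n)$/SO$(n)$ models. \emph{Nuclear Phys. B} 360 (1991).
\bibitem{GKS} F. Germinet, A. Klein and J. Schenker. Dynamical delocalization in random Landau Hamiltonians. \emph{Ann. of Math.} 166 (2007).
\bibitem{GS} G. M. Graf and J. Shapiro. The bulk-edge correspondence for disordered chiral chains. \emph{Comm. Math. Phys.} 363 (2018).
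\bibitem{KGM} J. F. Karcher, I. A. Gruzberg and A. D. Mirlin. Metal-insulator transition in a 2D system of chiral unitary class. arXiv:2210.03131.
\bibitem{KOS} R. Kenyon, A. Okounkov and S. Sheffield. Dimers and amoebae. \emph{Ann. of Math.} 163 (2006).
\bibitem{KOPM} E. J. K\"onig, P. M. Ostrovsky, I. V. Protopopov and A. D. Mirlin. Metal-insulator transition in 2D random fermion systems of chiral symmetry classes. arXiv:1201.6288.
\bibitem{LL} S. Liu and P. Lopatto. Mobility edge for the Anderson model on random regular graphs. arXiv:2603.14230.
\bibitem{MDH} O. Motrunich, K. Damle and D. A. Huse. Particle-hole symmetric localization in two dimensions. \emph{Phys. Rev. B} 65 (2002).
\bibitem{NSS} V. L. Nguyen, B. Z. Spivak and B. I. Shklovskii. Tunnel hopping in disordered systems. \emph{Sov. Phys. JETP} 62 (1985).
\bibitem{OAI} OpenAI. Pure-point spectrum for the two-dimensional Anderson model at every positive disorder; and Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three. Preprints, github.com/openai/math (2026).
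\bibitem{Sep} T. Sepp\"al\"ainen. Scaling for a one-dimensional directed polymer with boundary conditions. \emph{Ann. Probab.} 40 (2012).
\bibitem{SOP} A. M. Somoza, M. Ortu\~no and J. Prior. Universal distribution functions in two-dimensional localized systems. \emph{Phys. Rev. Lett.} 99 (2007).
\bibitem{ZXZS} P. Zhao, Z. Xiao, Y. Zhang and R. Shindou. Topological effect on the Anderson transition in chiral symmetry classes. arXiv:2402.02310.
\end{thebibliography}

\end{document}
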